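# Doubly Exponential Worst-Case Bounds for Resumming Carleman Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carleman linearization of a quadratic differential equation can diverge even when the solution is bounded and the linear part is dissipative. We ask how much can be recovered from the truncations of order at most $N$ by an arbitrary rule, linear or not. As in the first error bound of Forets and Pouly, we specify a class of systems by the logarithmic norm of the linear part, the norm of the quadratic part and an a priori bound, leaving the dimension free. For suitable fixed constants, a bound on the solution alone admits no rule that converges uniformly on the class. If the bound holds for all initial states on the segment from the origin to the given one, an explicit reweighting converges at every time $t$, and an order doubly exponential in $t$ gives fixed accuracy. We prove that this growth is necessary in the worst case, even when the bound holds on the whole unit cube. On an explicit class whose perturbations grow at most like $e^t$, the optimal order is $\exp(\Theta(e^t))$, so order $N$ reaches time $\ln\ln N+O(1)$. The lower bounds for arbitrary rules necessarily use linear parts of large norm. For linear reweightings, a single four-dimensional system suffices.

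**Keywords:** Carleman linearization, polynomial ODEs, lower bounds, summation methods, optimal recovery.

## 1 Introduction

Carleman linearization [4, 2] replaces a polynomial differential equation by an infinite linear system for the Kronecker powers of the state, and keeps the first $N$ of them. For the quadratic system

$$x'=F_1x+F_2x^{[2]},\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

Forets and Pouly [8, Theorem 4.2] proved that the truncation error at time $t$ is at most

$$\alpha\left(\alpha\|F_2\|\,\frac{e^{\mu(F_1)t}-1}{\mu(F_1)}\right)^N. \tag{2}$$

Here $\mu$ is the logarithmic norm and $\alpha$ is an a priori bound on the solution. The estimate involves neither $n$ nor $\|F_1\|$. It tends to zero only when the bracket is less than one. This restriction is needed also for $\mu(F_1)<0$, although the statement in [8] omits it in that case.

Later work has given convergence criteria for weakly nonlinear dissipative systems [11], for analytic vector fields [1], and under stability or non-resonance assumptions [20, 10, 6]. Boreale and Collodi [3] sharpen (2) for systems of higher degree. Divergence does occur, for instance for the viscous Burgers equation [15]. One remedy is to move the expansion point [13, 19]. Another is to keep the truncated system and resum its output. Zhu et al. [21] do this with a conformal map, and remove the divergence for the logistic equation and, numerically, for some reaction–diffusion models.

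We study the limits of the second remedy. We know of no earlier lower bound that applies to every resummation of the Carleman truncations. The exponential lower bound of [11] concerns a different resource, the cost of a quantum algorithm.

Our contributions are the following.

- We construct pairs of systems whose truncations of order at most $N$ coincide, in every block and at all times, but whose solutions differ at a prescribed time $t\ge2$. The quantities $\mu(F_1)$, $\|F_2\|$ and $\alpha$ are bounded by absolute constants, while $n$ and $\|F_1\|$ are unrestricted. Under the hypothesis of (2), the difference can be at least $1$ for every $N$. Under an a priori bound on a segment or a cube of initial states, it can be at least $\frac16\tanh^N(e^t/8)$.
- Under the bound on a segment, we give explicit weights that make the truncations converge at every time. On a class with a prescribed growth rate of perturbations, the two bounds determine the logarithm of the optimal order up to a constant factor.
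- For linear reweightings, we prove the doubly exponential lower bound for one four-dimensional system with $\|F_1\|=2$.

The mechanism is as follows. A bounded system can have, as a function of the initial amplitude, two poles at distance about $e^{-t}$ from the real axis. Rescaling the initial state slides these poles along two rays. A rule that works for every rescaling must continue analytically along a channel whose length is about $e^t$ times its width, and the cost is exponential in that ratio.

The analytic tools are classical. They are summation of power series outside their disc [9], optimal recovery and Smolyak's duality lemma [12, 14], and the Bernstein–Walsh argument [16]. For classes of analytic functions, Costin and Dunne [5] prove the optimality of conformal maps, and Trefethen [18] quantifies the exponential loss along a channel. What is new is the realization of this obstruction by bounded autonomous quadratic systems, with exact agreement of the entire truncated trajectories.

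Sections 2 and 3 fix the notation and the model. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions. Two lemmas of complex analysis are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the supremum norm and for the induced matrix norm, which is the largest absolute row sum. The $i$-th Kronecker power of $x$ is $x^{[i]}$, and $\|x\otimes y\|=\|x\|\|y\|$. The logarithmic norm of a real matrix is

$$\mu(A)=\max_i\Big(a_{ii}+\sum_{j\ne i}|a_{ij}|\Big).$$

The transition matrix of $v'=A(s)v$ from $s'$ to $s\ge s'$ has norm at most $\exp\int_{s'}^s\mu(A)$.

Throughout, $t$ is the target time, $s$ is the running time, and

$$q=e^{-s},\qquad \tau=e^{-t}.$$

### 2.2 Complex coordinates

All our systems are real. To shorten formulas, we often group two real coordinates into a complex one. The matrices $F_1,F_2$ and the Carleman embedding always refer to the real system.

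For a complex-valued real-linear form $\ell$, let $|\ell|_1$ be the sum of the absolute values of all coefficients of $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$. A term $\ell(x)v$ in the equation of a complex coordinate $v$ contributes two rows to $F_2$, each with absolute sum at most $|\ell|_1$. If $\ell=\sum c_lz_l$, then $|\ell|_1=2\sum(|\operatorname{Re}c_l|+|\operatorname{Im}c_l|)$.

## 3 Carleman embedding

### 3.1 Truncation

A *problem* is a triple $(F_1,F_2,x_0)$ as in (1). Let $x(s;\lambda)$ be the solution with initial state $\lambda x_0$, and let $x(s)=x(s;1)$. The powers $y_i=x^{[i]}$ satisfy

$$y_i'=A^i_iy_i+A^i_{i+1}y_{i+1},\qquad A^i_{i+j-1}=\sum_{\nu=1}^iI^{[\nu-1]}\otimes F_j\otimes I^{[i-\nu]}. \tag{3}$$

The truncation of order $M$ keeps the equations with $i\le M$, replaces $y_{M+1}$ by zero, and starts from the blocks $x_0^{[i]}$. We denote its solution by $\hat y^{(M)}$ and its first block by $\hat x^{(M)}$.

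The next fact is well known; see for example [6].

**Lemma 3.1.** *For every $s\ge0$, the block $\hat y^{(M)}_i(s)$ is the value at $\lambda=1$ of the degree-$M$ Taylor polynomial at $0$ of $\lambda\mapsto x(s;\lambda)^{[i]}$.*

*Proof.* The zero solution is global, so on any bounded time interval $x(s;\lambda)$ is analytic for small $\lambda$. Let $y_{i,k}(s)$ be the coefficient of $\lambda^k$ in $x(s;\lambda)^{[i]}$. It vanishes for $i>k$. Compare coefficients in (3). For $k\le M$, the vector $(y_{1,k},\dots,y_{M,k})$ solves the truncated system, with initial value $x_0^{[k]}$ in block $k$ and zero elsewhere. Summing over $k$ gives the claim. ∎

### 3.2 Post-processing

**Definition 3.2.** The *data of order $N$* of a problem are the functions $\hat y^{(1)},\dots,\hat y^{(N)}$ on $[0,\infty)$. A *post-processing of order $N$* is any map from these data to an estimate of $x(t)$. It may depend on $t$ and on the class of problems considered.

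The simplest example is the *reweighting*

$$S_w(t)=\sum_{k=1}^Nw_ku_k(t),\qquad u_k=\hat x^{(k)}-\hat x^{(k-1)}=y_{1,k},$$

where $w\in\mathbb R^N$ and $\hat x^{(0)}=0$. By the proof of Lemma 3.1, it is obtained by solving the truncated system once, from the blocks $w_kx_0^{[k]}$.

Definition 3.2 also covers Padé approximants and nonlinear sequence transformations. It covers fixed spectral filters of the truncated matrix as well, such as those of [21]. It does not cover restarts, shifted expansions or other closures, which make further use of $F_1$ and $F_2$.

### 3.3 A priori information

We consider three hypotheses. Each includes the existence on $[0,t]$ of the solutions concerned.

- **(T)** *Trajectory:* $\|x(s)\|\le\alpha$ for $0\le s\le t$.
- **(S)** *Segment:* $\|x(s;\lambda)\|\le\alpha$ for $0\le s\le t$ and $0\le\lambda\le1$.
- **(U)** *Unit cube:* every real solution with $\|x(0)\|\le1$ has norm at most $\alpha$ on $[0,t]$.

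Estimate (2) assumes (T). When $\|x_0\|\le1$, (U) implies (S), which implies (T).

Under (S), let $\Phi_\lambda(s,s')$ be the transition matrix of the variational equation along $x(\cdot\,;\lambda)$. We call $(K,L)$, with $K\ge1$ and $L>0$, a *sensitivity bound* if

$$\|\Phi_\lambda(s,s')\|\le Ke^{L(s-s')}\qquad(0\le s'\le s\le t,\ \ 0\le\lambda\le1).$$

One always exists: take $K=1$ and any positive $L\ge\mu(F_1)+2\alpha\|F_2\|$.

## 4 Main results

### 4.1 Upper bound

For $\kappa>0$, put $\rho=(2e^\kappa-2)/(2e^\kappa-1)$ and

$$w_k=\frac{k!}{\kappa^k}\sum_{m=k}^N{m\brack k}\frac{(1-e^{-\kappa})^m}{m!}\left(1-\rho^{2(N+1-m)}\right), \tag{4}$$

where ${m\brack k}$ is the unsigned Stirling number of the first kind.

**Theorem 4.1.** *Let $r,b,t>0$. Suppose that $\|x_0\|\le r$, $\|F_2\|\le b$, and (S) holds with sensitivity bound $(K,L)$. Put*

$$\kappa=4K^2rb\,\frac{e^{Lt}-1}{L},\qquad C=\alpha+\frac{L}{Kb\,(1-e^{-Lt})}.$$

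*Then, for every $N\ge1$, the weights (4) satisfy*

$$\|x(t)-S_w(t)\|\le C\exp\left(-\tfrac12Ne^{-\kappa}\right).$$

The proof is in Section 5.1. No smallness condition is required, but the order must be about $e^\kappa$ before the estimate becomes useful.

### 4.2 Lower bounds

We use three classes. Each consists of all problems, in all dimensions, that have $\|x_0\|\le1$ and satisfy the following conditions for every time horizon.

- $\mathcal C_T$: $\ \mu(F_1)\le-1$, $\ \|F_2\|\le52$, and (T) with $\alpha=2$.
- $\mathcal C_S$: $\ \mu(F_1)\le-1$, $\ \|F_2\|\le16$, and (S) with $\alpha=\sqrt2$ and $(K,L)=(150,1)$.
- $\mathcal C_U$: $\ \mu(F_1)\le31$, $\ \|F_2\|\le33$, and (U) with $\alpha=4$.

The constants are not optimized, and the lower bounds persist if they are increased.

**Theorem 4.2.** *Let $t\ge2$ and $N\ge1$. Each of the three classes contains two problems with the same data of order $N$ whose solutions $x^+$ and $x^-$ satisfy*

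$$\|x^+(t)-x^-(t)\|\ge\begin{cases}1&\text{in }\mathcal C_T,\\[2pt] \frac16\tanh^N(e^t/8)&\text{in }\mathcal C_S\text{ and in }\mathcal C_U.\end{cases}$$

*Hence every post-processing of order $N$ errs by at least half this amount on one of the two problems.*

The proof is in Section 5.2. The two solutions differ only in the sign of one coordinate. That coordinate is identically zero in every truncation of order at most $N$.

### 4.3 Relationship between the bounds

Let $N_{\mathcal C}(t)$ be the least order of a post-processing whose error at time $t$ is at most $1/24$ throughout the class $\mathcal C$.

**Corollary 4.3.** *For $t\ge2$, $N_{\mathcal C_T}(t)=\infty$. For $t\ge2$ and $\mathcal C\in\{\mathcal C_S,\mathcal C_U\}$,*

$$N_{\mathcal C}(t)\ge\tfrac13\left(\exp(e^t/4)-1\right). \tag{5}$$

*As $t\to\infty$,*

$$\ln N_{\mathcal C_S}(t)=\Theta(e^t),\qquad \ln\ln N_{\mathcal C_U}(t)=\Theta(t).$$

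*Reweightings attain both orders of growth.*

*Proof.* The first claim is immediate from Theorem 4.2. In the other two classes, that theorem forces $\tanh^N(e^t/8)\le\frac12$. Since $\ln\coth y\le2/(e^{2y}-1)$ and $\frac12\ln2>\frac13$, this gives (5).

By Theorem 4.1, the order $\lceil2e^\kappa\ln(24C)\rceil$ suffices, and $C$ is bounded for $t\ge2$. In $\mathcal C_S$ we have $\kappa=O(e^t)$. In $\mathcal C_U$ we may take $K=1$ and $L=31+2\cdot4\cdot33$. ∎

On $\mathcal C_S$, the best post-processing of order $N$ therefore reaches time $\ln\ln N+O(1)$. On $\mathcal C_T$, no post-processing can replace (2) by a bound that tends to zero at a time $t\ge2$.

**Remark 1.** Theorem 4.2 gives the rule the whole time history, and for this reason $\|F_1\|$ must be left unbounded, as it is in (2). Suppose that (T) holds and put $\delta=1/(2\|F_1\|+4\alpha\|F_2\|)$. By Picard's theorem, $x$ is holomorphic and bounded by $2\alpha$ at complex times within $\delta$ of $[0,t]$. The first $N-1$ derivatives of $\hat x^{(N)}$ at time $0$ are exact [8, Section 5.2]. Apply Lemma 5.1 below to $\lambda\mapsto x(\lambda t)-x_0$, with $\kappa=2t/\delta$. It gives fixed accuracy with order $O(e^{2t/\delta})$.

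For reweightings, a large $\|F_1\|$ is not needed, as the next example shows.

### 4.4 Example

Consider the system in $\mathbb C^2=\mathbb R^4$

$$z_1'=(-1+\ell)z_1,\qquad z_2'=(-2+\ell)z_2,\qquad \ell=(2-2\mathrm i)z_1+4\mathrm i z_2. \tag{6}$$

Its linear part is $F_1=-\operatorname{diag}(1,1,2,2)$.

**Theorem 4.4.** *For each $p\in[0,1]$, system (6) with $z_1(0)=z_2(0)=p$ belongs to $\mathcal C_S$. For all $t\ge2$, $N\ge1$ and $w\in\mathbb R^N$, one of these problems satisfies*

$$\|x(t)-S_w(t)\|\ge\tfrac1{12}\tanh^N(e^t/8).$$

The weights may be tuned to this system and to $t$. Even so, accuracy $1/24$ for all $p$ at $t=6$ requires $N>10^{43}$.

The obstruction is not a lack of good polynomial approximations in $p$. The proof of Theorem 4.1 shows that the solution is bounded by $C$ in the Bernstein ellipse of $[0,1]$ with parameter $\varrho=1+4/\kappa$. Its Chebyshev series, truncated at degree $N$, thus has error at most $2C\varrho^{-N}/(\varrho-1)$ [17, Theorem 8.2]. Degree $O(te^t)$ is therefore enough. At the level of approximation, this quantifies the suggestion in [8] that Chebyshev polynomials may outperform monomials.

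## 5 Proofs

### 5.1 Proof of Theorem 4.1

Let $U_\kappa=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<2/\kappa\}$. The following lemma is proved in Appendix A.

**Lemma 5.1.** *Let $f$ be holomorphic on $U_\kappa$, with $|f|\le C$ and Taylor series $\sum_{k\ge1}f_k\lambda^k$. Then the weights (4) satisfy*

$$\Big|f(1)-\sum_{k=1}^Nw_kf_k\Big|\le C\exp\left(-\tfrac12Ne^{-\kappa}\right).$$

*Proof of Theorem 4.1.* Write $\lambda\in U_\kappa$ as $\lambda_0+\zeta$, with $\lambda_0\in[0,1]$ and $|\zeta|<2/\kappa$. As long as it exists, the difference $d(s)=x(s;\lambda)-x(s;\lambda_0)$ satisfies

$$d(s)=\zeta\,\Phi_{\lambda_0}(s,0)x_0+\int_0^s\Phi_{\lambda_0}(s,s')F_2\,d(s')^{[2]}\,\mathrm ds'.$$

Hence $m(s)=e^{-Ls}\|d(s)\|$ obeys

$$m(s)\le Kr|\zeta|+Kb\int_0^se^{Ls'}m(s')^2\,\mathrm ds'.$$

Comparison with the corresponding equality gives

$$m(s)\le\frac{Kr|\zeta|}{1-K^2rb|\zeta|(e^{Ls}-1)/L}\le\frac{4Kr}{\kappa}\qquad(s\le t).$$

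The solution therefore exists on $[0,t]$ for every $\lambda\in U_\kappa$, and it depends holomorphically on $\lambda$. Moreover, $\|x(t;\lambda)\|\le\alpha+4Kre^{Lt}/\kappa=C$. Its Taylor coefficients are the $u_k(t)$, so Lemma 5.1 applies to each coordinate. ∎

### 5.2 Proofs of Theorems 4.2 and 4.4

Fix $t\ge2$ and $N\ge1$, and put $\vartheta=\tanh^N(e^t/8)$. We first show how a lower bound for reweightings yields two problems with identical data. We then prove such a lower bound for each class.

#### 5.2.1 From reweightings to arbitrary post-processing

**Definition 5.2.** A *test family* with constants $(\mu_0,b)$ is a set of problems with $\|x_0\|\le1$, $\mu(F_1)\le\mu_0$ and $\|F_2\|\le b$, whose solutions exist on $[0,t]$. Each problem has a marked complex coordinate $G$, and the following conditions hold.

1. $G'=(\gamma+\ell(x))G$, where $\gamma\in\{-1,0\}$, $|\ell|_1\le b$ and $|G(0;1)|\le1$.
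2. The coefficient $G_k$ of $\lambda^k$ in $G(s;\lambda)$, for small real $\lambda$, is a polynomial in $q$.
3. As the problem ranges over the family, the vectors $(G(t;1),G_1(\tau),\dots,G_N(\tau))$ form a compact set, and the vectors $(G_1(\tau),\dots,G_N(\tau))$ span $\mathbb C^N$.

The *reweighting error* of the family is

$$E=\inf_{w\in\mathbb R^N}\ \max_G\ \Big|G(t;1)-\sum_{k=1}^Nw_kG_k(\tau)\Big|.$$

**Proposition 5.3.** *Given a test family with $E>0$, there are two problems with $\|x_0\|\le1$, $\mu(F_1)\le\mu_0$ and $\|F_2\|\le b$ that have the same data of order $N$ and satisfy $\|x^+(t)-x^-(t)\|\ge\frac43E$. Each consists of finitely many uncoupled members of the family, together with the variables in (8) and (10) below.*

*Proof. Step 1: cancellation at time $t$.* This step is the duality behind Smolyak's lemma. Let $\mathcal K\subset\mathbb R^{N+1}$ be the convex hull of the vectors

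$$\operatorname{Re}\big[c\,(G(t;1),G_1(\tau),\dots,G_N(\tau))\big],$$

taken over all members and all complex $c$ with $|c|\le1$. This set is compact and contains $0$.

Suppose that $(E,0,\dots,0)\notin\mathcal K$. Then some linear functional is larger at this point than its maximum on $\mathcal K$. Its first coefficient is positive, so we may normalize it to $(1,-w_1,\dots,-w_N)$. These weights have maximal error less than $E$, which is impossible.

Hence there are members with marked coordinates $G^1,\dots,G^J$, and a vector $c\in\mathbb C^J$ with $\sum|c_j|\le1$, such that

$$\operatorname{Re}\sum_jc_jG^j(t;1)=E,\qquad \operatorname{Re}\sum_jc_jG^j_k(\tau)=0\quad(1\le k\le N). \tag{7}$$

By adding members with $c_j=0$, we may assume that the vectors $(G^j_k(\tau))_{k\le N}$ span $\mathbb C^N$.

*Step 2: cancellation at all times.* Identify $\mathbb C^J$ with $\mathbb R^{2J}$. Let $T(q)$ be the real matrix of the map

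$$a\mapsto\Big(\operatorname{Re}\sum_ja_jG^j_k(q)\Big)_{k\le N}.$$

Its entries are polynomials, and $T(\tau)$ has rank $N$. Put $\Gamma=TT^{\mathsf T}$ and

$$c(q)=\frac{\det\Gamma(q)\,c-T(q)^{\mathsf T}\operatorname{adj}(\Gamma(q))\,T(q)\,c}{\det\Gamma(\tau)}.$$

This is a polynomial vector with $c(\tau)=c$ and $T(q)c(q)=0$ for all $q$.

Choose numbers $\pi_j>\frac34|c_j|$ with $\sum\pi_j=1$, and define

$$a_j(q)=\frac{3}{4\pi_j}\left(1-(q-\tau)^2\right)^\nu c_j(q).$$

On a fixed neighbourhood of $\tau$ we have $|a_j|<1$ for every $\nu\ge0$. On the rest of $[0,1]$, $a_j\to0$ uniformly as $\nu\to\infty$. Fix an integer $\nu$ such that $|a_j|<1$ on $[0,1]$ for all $j$.

*Step 3: generating the products $a_jG^j$.* We use degree elevation in the Bernstein basis [7]. For large $d$, write

$$a_j(q)=\sum_{l=0}^d\beta_{j,l}\binom dlq^l(1-q)^{d-l}.$$

The coefficients of $q^k$ in this basis are $\binom lk/\binom dk=(l/d)^k+O(1/d)$, uniformly in $l$. Thus $\beta_{j,l}=a_j(l/d)+O(1/d)$, and we can fix $d$ so that all $|\beta_{j,l}|\le1$.

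Attach to member $j$ a chain of complex variables

$$v_{j,l}'=(\gamma_j+\ell_j)v_{j,l}+l\,(v_{j,l-1}-v_{j,l}),\qquad 0\le l\le d, \tag{8}$$

where the last term is absent for $l=0$. The general solution is

$$v_{j,l}(s)=e^{\int_0^s(\gamma_j+\ell_j)}\sum_{i=0}^l\binom liq^i(1-q)^{l-i}v_{j,i}(0). \tag{9}$$

To check this, write the sum as $P_l=(1+q\Delta)^lv_{j,0}(0)$, where $\Delta$ is the forward difference in the second index. Since $q'=-q$, we get $P_l'=l(P_{l-1}-P_l)$.

Include the values $v_{j,l}(0)=\beta_{j,l}G^j(0;1)$ in $x_0$. For the solution that starts at $\lambda x_0$ with $\lambda$ real, (9) gives

$$|v_{j,l}|\le|G^j|,\qquad v_{j,d}=a_j(q)\,G^j.$$

*Step 4: the hidden coordinate.* Add one real variable, with a sign that distinguishes the two problems:

$$g'=-g+\sigma(\pm h-g),\qquad h=\sum_j\pi_j\operatorname{Re}v_{j,d},\qquad g(0)=0. \tag{10}$$

Here $\sigma>0$, and

$$g(s)=\pm\sigma\int_0^se^{-(1+\sigma)(s-s')}h(s')\,\mathrm ds'.$$

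For $k\le N$, the coefficient of $\lambda^k$ in $h(s;\lambda)$ is a multiple of the $k$-th entry of $T(q)c(q)$, which is zero. Therefore $g(s;\lambda)=O(\lambda^{N+1})$ for every $s\ge0$. All other coordinates of the two solutions coincide, so their Kronecker powers agree up to order $N$ in $\lambda$. By Lemma 3.1, the data of order $N$ are the same.

By (7), $h(t;1)=\frac34E$. Since $g(t;1)\to\pm h(t;1)$ as $\sigma\to\infty$, we can fix $\sigma$ with $|g(t;1)|\ge\frac23E$. This gives the stated difference.

Finally, the rows (8) contribute $\gamma_j-l+l=\gamma_j$ to the logarithmic norm, as do the rows of $G^j$. The row (10) contributes $-1-\sigma+\sigma=-1\le\gamma_j$. Hence $\mu(F_1)\le\mu_0$. The new rows of $F_2$ have absolute sums at most $b$, and the new initial values have modulus at most $1$. ∎

We shall also use the following consequence of (10). For any initial value of $g$,

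$$|g(s)|\le\max\Big\{|g(0)|,\ \sup_{s'\le s}|h(s')|\Big\}. \tag{11}$$

#### 5.2.2 Systems with a prescribed pole

Let $B(q)=\sum_lb_lq^l$ be a nonzero complex polynomial with $B(1)=0$. Consider the projective Riccati system

$$z_l'=(-l+\ell(z))z_l\quad(1\le l\le\deg B),\qquad \ell(z)=-\sum_{l\ge1}l\,b_lz_l. \tag{12}$$

It has $\mu(F_1)=-1$ and $\|F_2\|\le|\ell|_1$. Logarithmic differentiation shows that the solution with all $z_l(0)=\lambda$ is

$$z_l=\frac{\lambda q^l}{1-\lambda B(q)}, \tag{13}$$

as long as the denominator does not vanish. In particular $|z_l|\le|z_1|$, and the coefficient of $\lambda^k$ in $z_1$ is $qB(q)^{k-1}$.

The next lemma is proved in Appendix B.

**Lemma 5.4.** *Let $B\in\mathbb C$ satisfy $\operatorname{Re}B>1$ and $\operatorname{Im}B>0$, and let $\theta=\arg B$. For every real polynomial $W$ of degree at most $N$,*

$$\max_{0\le p\le1}\left|\frac1{1-pB}-W(pB)\right|\ge\frac1{4\sin\theta}\tanh^N\!\left(\frac{\ln\operatorname{Re}B}{4\sin\theta}\right).$$

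In both applications below, $\operatorname{Re}B=2(1-\tau)>e^{1/2}$ and $\sin\theta\le\tau$. The right-hand side is then at least $\vartheta/(4\sin\theta)$.

#### 5.2.3 The class $\mathcal C_T$

For $0\le j\le N$, choose $\omega_j$ with $\omega_j^2=e^{2\pi\mathrm ij/(N+1)}$ and $\operatorname{Re}\omega_j\ge0$. Put

$$\chi_j(q)=\frac{(\omega_j-\tau)+(1-\omega_j)q}{1-\tau},\qquad B_j(q)=1-q\chi_j(q)^2.$$

The function $\chi_j$ is affine, with $\chi_j(1)=1$ and $\chi_j(\tau)=\omega_j$. Since $|\arg\omega_j|\le\pi/2$, we have $|\chi_j(q)|\ge1/\sqrt2$ for all real $q$.

Take the $N+1$ systems (12) defined by the $B_j$, with all $z_l(0)=1$, and mark $G=z_1$. By (13), $z_1(s;1)=\chi_j(q)^{-2}$, which has modulus at most $2$ for all $s\ge0$. As $\tau\le e^{-2}$, the two coefficients of $\chi_j$ have moduli at most $1.2$ and $1.7$. Hence

$$|\ell|_1\le2\sqrt2\,\left(1.2^2+4\cdot1.2\cdot1.7+3\cdot1.7^2\right)<52.$$

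The numbers $B_j(\tau)=1-\tau\omega_j^2$ are distinct, so the spanning condition follows from Vandermonde's determinant. We thus have a test family with constants $(-1,52)$.

On member $j$, the error of the weights $w$ is

$$\omega_j^{-2}-\tau\sum_{k=1}^Nw_k(1-\tau\omega_j^2)^{k-1}.$$

Multiply by $\omega_j^2$ and average over $j$. The sum contributes only the powers $\omega_j^2,\dots,\omega_j^{2N}$, whose averages vanish. The result is $1$, so $E\ge1$.

Now apply Proposition 5.3. By $|v_{j,l}|\le|G^j|$ and (11), the added variables are also bounded by $2$. This proves Theorem 4.2 for $\mathcal C_T$.

#### 5.2.4 The class $\mathcal C_S$

Take $B(q)=2(1-q)(1+\mathrm iq)$. Then (12) is system (6), and $|\ell|_1=16$. For real $\lambda$, the point $\lambda B(q)$ lies on the line $\mathbb R(1+\mathrm iq)$. The distance from $1$ to this line is $q/\sqrt{1+q^2}$. Therefore

$$|z_2|\le|z_1|\le\sqrt2\,|\lambda|\qquad(s\ge0,\ \lambda\in\mathbb R). \tag{14}$$

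Consider the problems with $z_1(0)=z_2(0)=p\in[0,1]$, and mark $G=z_1$. Here $G_k=qB(q)^{k-1}p^k$, so they form a test family with constants $(-1,16)$. Write $B=B(\tau)$ and $W(\zeta)=1+\sum_{k=1}^Nw_k\zeta^k$. The error of the weights $w$ is

$$\frac{\tau}{B}\left(\frac1{1-pB}-W(pB)\right).$$

Lemma 5.4 gives

$$E\ge\frac{\tau\,\vartheta}{4\operatorname{Im}B}=\frac{\vartheta}{8(1-\tau)}\ge\frac\vartheta8.$$

Passing to the real or imaginary part loses at most a factor $\sqrt2$, and $8\sqrt2<12$. This gives the inequality of Theorem 4.4.

Proposition 5.3 gives two problems with difference at least $\vartheta/6$. By (14), $|v_{j,l}|\le|G^j|$ and (11), they satisfy (S) with $\alpha=\sqrt2$.

It remains to check the sensitivity bound. A member together with its chain has the form $Z'=AZ+\ell(Z)Z$, where $A$ is real with $\mu(A)=-1$ and $\ell$ is complex-linear. In the complex supremum norm, $|\ell(Z)|\le7\|Z\|$, and the solutions concerned have $\|Z\|\le\sqrt2$. The flow over a time $u=s-s'$ is

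$$Z\mapsto\frac{e^{Au}Z}{1-m_u(Z)},\qquad m_u(Z)=\int_0^u\ell(e^{Au'}Z)\,\mathrm du',\qquad \|m_u\|\le7(1-e^{-u}).$$

Put $D(s)=1-\lambda pB(e^{-s})$. Comparing first components with (13) gives $1-m_u(Z(s'))=D(s)/D(s')$. The derivative of the flow at $Z(s')$ is thus

$$X\mapsto\frac{D(s')}{D(s)}\left(e^{Au}X+m_u(X)Z(s)\right).$$

Since $7\sqrt2<10$, the bracket has norm at most $10\|X\|$. Also $|\frac{\mathrm d}{\mathrm ds}B(e^{-s})|\le7e^{-s}$, so

$$\left|\frac{D(s')}{D(s)}\right|\le1+7\,|z_1(s)|\,(e^u-1)\le10e^u.$$

The derivative therefore has norm at most $100e^u$ in the complex norm, and at most $100\sqrt2\,e^u<150e^u$ in the real norm. Equation (10) is linear, so (11) applies to variations and gives the same bound for the variation of $g$.

Hence $(150,1)$ is a sensitivity bound for both problems. The same computation without the chain applies to (6). This proves Theorem 4.4, and Theorem 4.2 for $\mathcal C_S$.

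**Remark 2.** Step 1 of Proposition 5.3 alone gives a direct sum of copies of (6), with $\|F_1\|=2$, and an observable $\operatorname{Re}\sum c_jG^j$ with $\sum|c_j|\le1$. Its first $N$ Carleman approximations at time $t$ vanish, while its true value is at least $\vartheta/8$. Any rule that sees only this scalar sequence errs by at least $\vartheta/8$ on the observable or on its negative.

#### 5.2.5 The class $\mathcal C_U$

We modify the Riccati system so that a conservation law controls every initial state in the cube. In $\mathbb C^3$, put $\Lambda=(2-\frac{\mathrm i}2)Y+(2+12\mathrm i)V$ and consider

$$Y'=2(1+\mathrm iY)\operatorname{Im}\Lambda,\qquad V'=(\Lambda-25)V,\qquad G'=2\mathrm i(\operatorname{Im}\Lambda)\,G. \tag{15}$$

We have

$$2\operatorname{Im}\Lambda=-\operatorname{Re}Y+4\operatorname{Im}Y+24\operatorname{Re}V+4\operatorname{Im}V.$$

Hence $\mu(F_1)=31$ and $|\Lambda|_1=|2\mathrm i\operatorname{Im}\Lambda|_1=33$, so $\|F_2\|\le33$.

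Both $|1+\mathrm iY|$ and $|G|$ are conserved. A solution that starts in the unit cube therefore has $|Y|\le1+\sqrt5<4$ and $|G|\le\sqrt2$. While $|V|\le\sqrt2$, we have

$$|\Lambda|\le\tfrac{\sqrt{17}}2(1+\sqrt5)+\sqrt{296}<25,$$

so $|V|$ cannot increase. Thus (U) holds with $\alpha=4$.

Let $B(q)=2(1-q)+\frac{\mathrm i}2(q-q^{25})$ and $D=1-pB(q)$, with $p$ real. Then $D\ne0$ for $0<q\le1$. The solution with initial state $(0,p,p)$ is

$$Y=\frac{p(q-q^{25})}{D},\qquad V=\frac{pq^{25}}{D},\qquad G=p\,\frac{\overline D}{D}=p+\frac{2\mathrm i\,p^2\operatorname{Im}B(q)}{D}.$$

Indeed, these formulas give $\Lambda=-D'/D$ and $1+\mathrm iY=\overline D/D$, and (15) follows by differentiation.

Take these problems for $p\in[0,1]$, together with the problem $G'=0$, $G(0)=1$. For the former, $G_1=p$ and $G_k=2\mathrm i\,p^kB(q)^{k-2}\operatorname{Im}B(q)$ for $k\ge2$. So we have a test family with constants $(31,33)$.

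On the constant problem, the error of the weights $w$ is $1-w_1$. Write $B=B(\tau)$ and $W(\zeta)=1+\zeta+\sum_{k=2}^Nw_k\zeta^k$. On the other problems, the error is

$$(1-w_1)p+\frac{2\mathrm i\operatorname{Im}B}{B^2}\left(\frac1{1-pB}-W(pB)\right).$$

Since $|B|\le2$, Lemma 5.4 shows that the second term has modulus at least $\vartheta/4$ for some $p$. Either $|1-w_1|\ge\vartheta/8$, or the error at this $p$ is at least $\vartheta/8$. Hence $E\ge\vartheta/8$.

Apply Proposition 5.3. Each $\gamma_j+\ell_j$ is purely imaginary. By (9) and (11), the added variables are then bounded by $\sqrt2$ for every initial state in the unit cube. Both problems lie in $\mathcal C_U$, which completes the proof of Theorem 4.2. ∎

## 6 Conclusion

We have bounded what post-processing can add to the estimate of Forets and Pouly when, as in that estimate, the dimension and $\|F_1\|$ are unrestricted. For the constants of Section 4.2, a bound on one trajectory gives no uniform convergence at times $t\ge2$. A bound on a segment or a cube gives convergence at every time, with a worst-case order that is doubly exponential in time. These results concern the information in the truncations, and do not bound the cost of solving (1) by other means. Three questions remain open.

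- Our upper and lower exponents agree when the growth rate $L$ is prescribed, as in $\mathcal C_S$. We do not know the best exponent in terms of $\mu(F_1)$, $\|F_2\|$, $\|x_0\|$ and $\alpha$ alone.
- Our nonlinearities do not conserve energy. We do not know whether a doubly exponential lower bound holds when $\langle x,F_2x^{[2]}\rangle=0$, as in Galerkin models of fluids.
- Theorem 4.1 assumes exact data. The best rule for truncations computed to finite precision is still to be found.

## Appendix A. Proof of Lemma 5.1

We combine a logarithmic change of variable with the classical optimal recovery formula for bounded functions on the disc [14].

Put $\eta=1-e^{-\kappa}/2$ and $\psi(\omega)=-\kappa^{-1}\ln(1-\eta\omega)$. For $|\omega|\le1$,

$$|\operatorname{Im}\psi|<\frac{\pi}{2\kappa},\qquad -\frac{\ln2}{\kappa}\le\operatorname{Re}\psi\le1+\frac{\ln2}{\kappa}.$$

Since $\pi^2/4+(\ln2)^2<4$, the map $\psi$ sends the closed unit disc into $U_\kappa$. We have $\eta\rho=1-e^{-\kappa}\le\eta^2$. Hence $\psi(\rho)=1$ and $\rho\le\eta\le\exp(-e^{-\kappa}/2)$.

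Let $H=f\circ\psi=\sum_{m\ge1}H_m\omega^m$. The expansion $(-\ln(1-z))^k=k!\sum_m{m\brack k}z^m/m!$ gives

$$H_m=\frac{\eta^m}{m!}\sum_{k=1}^m\frac{k!}{\kappa^k}{m\brack k}f_k.$$

With the weights (4), it follows that

$$\sum_{k=1}^Nw_kf_k=\sum_{m=1}^N\left(1-\rho^{2(N+1-m)}\right)\rho^mH_m.$$

Subtracting this from $f(1)=H(\rho)$ leaves

$$\rho^{N+1}\sum_{m\ge1}\rho^{|m-N-1|}H_m=\frac{\rho^{N+1}}{2\pi}\int_0^{2\pi}H(e^{\mathrm i\varphi})\,e^{-\mathrm i(N+1)\varphi}\,P_\rho(\varphi)\,\mathrm d\varphi,$$

where $P_\rho(\varphi)=\sum_{j\in\mathbb Z}\rho^{|j|}e^{\mathrm ij\varphi}$ is the Poisson kernel. This kernel is positive and has mean $1$. The error is therefore at most $C\rho^{N+1}\le C\exp(-\frac12Ne^{-\kappa})$. ∎

## Appendix B. Proof of Lemma 5.4

Let $\varepsilon$ be the maximum in the statement, and put

$$\Omega=\mathbb C\setminus\left(\{r/B:r\ge1\}\cup\{r/\overline B:r\ge1\}\right),\qquad R(\xi)=\frac{\xi}{\xi-1}-W(1/\xi).$$

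Since $W$ is real, $|R|\le\varepsilon$ on both rays and at infinity. The only poles of $R$ are a simple pole at $1$, with residue $1$, and a pole of order at most $N$ at $0$.

The domain $\Omega$ is star-shaped about $0$, is invariant under conjugation, and contains $\mathbb R$. Let $\phi$ map it conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ is real and increasing on $\mathbb R$. Koebe's one-quarter theorem gives

$$\frac{|\phi'(\xi)|}{1-|\phi(\xi)|^2}\ge\frac1{4\operatorname{dist}(\xi,\partial\Omega)}.$$

For real $\xi\ge1/\operatorname{Re}B$, we have $\xi\cos\theta\ge1/|B|$. The foot of the perpendicular from $\xi$ then lies on each ray, so $\operatorname{dist}(\xi,\partial\Omega)=\xi\sin\theta$. Evaluating the inequality at $1$, and integrating it from $1/\operatorname{Re}B$ to $1$, we obtain

$$\frac{\phi'(1)}{1-\phi(1)^2}\ge\frac1{4\sin\theta},\qquad \operatorname{artanh}\phi(1)\ge\frac{\ln\operatorname{Re}B}{4\sin\theta}. \tag{16}$$

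The function

$$Q=R\,\phi^N\,\frac{\phi-\phi(1)}{1-\phi(1)\phi}$$

is holomorphic in $\Omega$ and satisfies $|Q|\le|R|$. Its upper limit in modulus is at most $\varepsilon$ at every boundary point, including infinity. By the maximum principle,

$$\varepsilon\ge|Q(1)|=\phi(1)^N\,\frac{\phi'(1)}{1-\phi(1)^2}.$$

Together with (16), this proves the lemma. ∎
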